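# Narrow Sumformers: Sharp Latent Dimensions between Mean and Uniform Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universality of efficient Transformers can be proved through the Sumformer, a model in which $n$ tokens of dimension $d$ interact only through one sum in $\mathbb R^{d'}$. With discontinuous components, $d'=1$ is enough. With continuous components, uniform approximation needs $d'$ of order $nd$. In this paper, we determine what the latent dimensions in between can achieve. For $d'<(n-1)d$, the optimal failure probability of an $L$-Lipschitz Sumformer has order $L^{-\lceil d'/2\rceil}$. For universality in the Sobolev space $W^{s,p}$, with $0<s<1$ and $sp$ not an integer, the least latent dimension is exactly $2\lfloor sp\rfloor+1$ as soon as $(n-1)d$ reaches this number. For $p=2$, it is one, two or three according as $s$ is below, equal to or above $1/2$. We derive corresponding bounds for Transformer, Linformer and Performer with one attention layer.

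## 1 Introduction

The attention mechanism of Transformers (Vaswani et al., 2017) has a cost that is quadratic in the sequence length. Linformer (Wang et al., 2020) and Performer (Choromanski et al., 2021) avoid this cost by passing all information between tokens through a limited number of sums. Their efficiency therefore depends on how many sums a task requires.

Alberti et al. (2023) isolated this mechanism in the *Sumformer*, whose $i$-th output is $\psi(x_i,\sum_j\phi(x_j))$ with $\phi(x_j)\in\mathbb R^{d'}$. They gave two proofs of its universality. The first uses polynomials and has $d'=\binom{n+d}{d}-1$. The second uses step functions and has $d'=1$. They suggested further study of the trade-off between the two constructions.

Neural networks are continuous, so they have to replace the steps of the second construction by steep ramps. The resulting model can be wrong near a family of hyperplanes. Removing all errors is known to require a latent dimension of order $nd$, and then forming the sum already has quadratic cost. This leads to a question about the range in which the model is efficient: *what does a Sumformer gain from its second, third or tenth latent coordinate?*

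We show that every two coordinates raise the codimension of the set of errors by one, and that no choice of $\phi$ and $\psi$ does better.

### 1.1 Summary of contributions

We introduce the *grid Sumformer* (Section 3), which combines $k+1$ step-function constructions using $2k+1$ sums.

With it, we find the sharp trade-off between latent dimension, Lipschitz constant and failure probability (Theorem 4.1). The optimal exponent is $\lceil d'/2\rceil$ for all $d'<(n-1)d$. In particular, an even latent dimension has the same exponent as the odd one before it.

We then consider the fractional Sobolev norms, which lead from the $L^p$ norm to norms stronger than the supremum norm (Theorem 4.2). Once $(n-1)d$ is at least the value shown, the least universal latent dimension is as follows.

| Norm | Least latent dimension |
|---|---|
| $W^{s,p}$, $0<s<1$, $sp\notin\mathbb N$ | $2\lfloor sp\rfloor+1$ |
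| $W^{s,p}$, $0<s<1$, $sp\in\mathbb N$ | $2sp-1$ or $2sp$ |
| $H^s=W^{s,2}$, $0<s<1/2$ | $1$ |
| $H^{1/2}$ | $2$ |
| $H^s$, $1/2<s<1$ | $3$ |

These numbers do not grow with $n$ or $d$. This changes at $s=1$, where at least $(n-1)d$ sums are needed (Proposition 4.3). All lower bounds hold for one explicit analytic target, and they allow $\phi$ to depend on the target and on the accuracy. Section 4.3 transfers the results to attention layers.

### 1.2 Related work

Latent dimensions have mostly been studied for Deep Sets (Zaheer et al., 2017), and for exact representation or the supremum norm. For $d=1$, the least dimension is $n$ (Wagstaff et al., 2022). In general, $2nd+1$ is sufficient (Dym & Gortler, 2022; Amir et al., 2023) and $(n-1)d$ is necessary (Syed et al., 2026). Siegel et al. (2026) prove approximation rates for Deep Sets and Sumformers. For autoencoders, Kvalheim & Sontag (2024) show that topological obstructions can be confined to a set of small measure. They also remark that a Lipschitz bound limits how small this set can be. To our knowledge, neither the sharp failure exponent nor the latent dimension for fractional Sobolev norms was known.

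Several of our tools are classical. Shifted grids whose cells are coded by sums go back to Kolmogorov (1957) and Ostrand (1965). Restriction to generic skeleta of dimension $\lfloor sp\rfloor$ comes from the theory of Sobolev maps into manifolds (Bethuel, 1991; Hang & Lin, 2003; Brezis & Mironescu, 2015). Logarithmic cutoffs at a critical exponent and the continuity of signed area in $H^{1/2}$ are also standard. The use of one token as a label for different tests on the others appears in Syed et al. (2026), who apply the Borsuk–Ulam theorem to a sphere of inputs. Such a sphere would give us only the lower bound $L^{-d'}$. We obtain the sharp bound from van Kampen–Flores complexes, which have half its dimension.

## 2 Preliminaries

This section fixes the setting and recalls the facts from analysis and topology that we need.

### 2.1 Sumformer and semi-invariant functions

Let $n\ge2$, $\mathcal X=[0,1]^d$, $Q=\mathcal X^n$ and $N=(n-1)d$. Outputs lie in a Euclidean space $\mathcal Y$ of any positive dimension. Probabilities refer to the uniform distribution on $Q$.

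**Definition 2.1** (Sumformer; Alberti et al., 2023). A *Sumformer* with latent dimension $d'\ge1$ is a map $\mathcal S:Q\to\mathcal Y^n$ with
$$\mathcal S(X)_i=\psi\Big(x_i,\sum_{j=1}^n\phi(x_j)\Big),\qquad \phi:\mathcal X\to\mathbb R^{d'},\quad \psi:\mathcal X\times\mathbb R^{d'}\to\mathcal Y .$$
In this paper, $\phi$ and $\psi$ are always Lipschitz continuous, with arbitrary constants. This includes all ReLU networks.

A permutation-equivariant function $f:Q\to\mathcal Y^n$ is determined by its first component $g(x,Y)$, where $Y=(y_1,\dots,y_{n-1})$ lists the other tokens. The function $g$ is *semi-invariant*, meaning symmetric in the $y_j$ (Hutter, 2020). Since $\psi$ can add or subtract $\phi(x)$, the first components of Sumformers are exactly the functions
$$u(x,Y)=\psi\Big(x,\sum_{j=1}^{n-1}\phi(y_j)\Big).\tag{1}$$
The other components arise by permuting the inputs, so it suffices to compare $u$ with $g$. We write $Y_1,\dots,Y_N$ for the scalar coordinates of $Y$.

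Our lower bounds use the sum of all entries of an unnormalized attention matrix,
$$g^\star(X)=\sum_{i,j=1}^n e^{\langle x_i,x_j\rangle}.$$
We let $f^\star$ be the equivariant function whose output coordinates all equal $g^\star$.

### 2.2 Fractional Sobolev spaces

Let $0<s<1$ and $1\le p<\infty$. We put $\Delta_vu(X)=u(X+v)-u(X)$ on $Q\cap(Q-v)$.

**Definition 2.2.** The space $W^{s,p}$ has the norm $\|u\|_{s,p}=\|u\|_p+[u]_{s,p}$, where
$$[u]_{s,p}^p=\int_{\mathbb R^{nd}}\|\Delta_vu\|_p^p\,|v|^{-nd-sp}\,dv .$$

A model that is close to its target in this norm also reproduces, on average, the response of the target to input perturbations of every size. For $sp>nd$, the norm dominates the supremum norm. Polynomials are dense in $W^{s,p}$, and averaging over permutations gives the same statement for semi-invariant functions. We may therefore assume that targets are Lipschitz.

**Lemma 2.3.**

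(a) The modulus $\omega_u(\tau)=\sup_{|v|\le\tau}\|\Delta_vu\|_p$ satisfies
$$\omega_u(\tau)\le C\tau^s[u]_{s,p},\qquad \int_0^\infty\omega_u(\tau)^p\,\tau^{-1-sp}\,d\tau\le C[u]_{s,p}^p .$$

(b) Let $1\le r\le p$ and $r>sp$. If $|u_\nu|\le C$, $\|\Delta_vu_\nu\|_r\le C|v|$ for all $v$, and $\|u_\nu\|_p\to0$, then $\|u_\nu\|_{s,p}\to0$. The second hypothesis holds for Lipschitz functions with $\|\nabla u_\nu\|_r\le C$.

*Proof.* (a) Let $|v|\le\tau\le\operatorname{diam}Q$. Compare $u(X)$ and $u(X+v)$ with $u(X')$, and average over all $X'\in Q$ with $|X'-X|\le\tau$. This gives
$$\omega_u(\tau)^p\le C\tau^{-nd}\int_{|v|\le2\tau}\|\Delta_vu\|_p^p\,dv,$$
which implies both claims.

(b) We have $\|\Delta_vu_\nu\|_p^p\le C\min\{|v|^r,\|u_\nu\|_p^p\}$, so dominated convergence applies. The last sentence follows by integrating along segments. ∎

### 2.3 Van Kampen–Flores complexes

The following theorem is due to van Kampen and Flores, with an extension to joins by Grünbaum. We recall its short proof; see Matoušek (2003, Chapter 5).

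**Theorem 2.4.** For every $M\ge1$, there is a finite simplicial complex $K\subset\mathbb R^{M+1}$, all of whose maximal faces have dimension $\lceil M/2\rceil$, with the following property. Every continuous map $E:K\to\mathbb R^M$ takes the same value at two points that lie in disjoint faces.

*Proof.* Write $M+2=2a+b$ with $b\in\{0,1\}$. Let $K$ be the join of $a$ three-point sets and $b$ single points. Its dimension is $a+b-1=\lceil M/2\rceil$. For even $M$, it embeds linearly in $\mathbb R^{M+1}$ by general position. For odd $M$, it is a cone over a complex that embeds in $\mathbb R^M$ in the same way.

The deleted join of $K$ consists of the formal sums $\lambda y\oplus(1-\lambda)y'$ with $y,y'$ in disjoint faces. It is the join of $a$ hexagons and $b$ two-point sets. Hence it is a sphere $S^{M+1}$, on which exchanging the summands is the antipodal map. By the Borsuk–Ulam theorem, the odd map $(2\lambda-1,\ \lambda E(y)-(1-\lambda)E(y'))$ has a zero. ∎

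## 3 Grid Sumformer

The construction uses several shifted grids. For each grid, a *code* records the cells that contain the tokens, and a *flag* measures how close the tokens are to the walls. The decoder trusts the grids with the smallest flags. It needs only the differences of the flags to do so, which saves one coordinate.

Fix a Lipschitz semi-invariant function $g$, an integer $k\ge0$, a mesh $h$ with $1/h\in\mathbb N$, and $0<\eta\le1/4$. Constants $C$ may depend on $n,d,k,g$ and the exponents. Any further dependence is shown by subscripts.

**Grids.** For $q=0,\dots,k$, let
$$W_q=h\Big(\mathbb Z+\frac q{k+1}\Big),\qquad t_q(\tau)=\min\Big\{1,\ \frac{2(k+1)}h\operatorname{dist}(\tau,W_q)\Big\}.$$
If $\tau$ is uniform on $[0,1]$, then almost surely exactly one $q$ has $t_q(\tau)<1$. Conditionally on this $q$, the value $t_q(\tau)$ is uniform on $[0,1]$.

The *walls* of grid $q$ are the hyperplanes on which a coordinate lies in $W_q$. They cut $\mathcal X$ into *cells*. Let $g_q(x,Y)$ be the value of $g$ after each $y_j$ is moved to the center of its cell in grid $q$. Then $|g_q-g|\le Ch$.

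**Codes.** Assign distinct powers of $n$ to all cells of all grids. For a token $y$ in a cell $R$ of grid $q$, put
$$z_q(y)=\operatorname{code}(R)\cdot\min\Big\{1,\ \min_{\alpha\le d}t_q(y^{(\alpha)})/\eta\Big\},$$
where $y^{(\alpha)}$ are the coordinates of $y$. On the walls, put $z_q=0$. This function is $C_h/\eta$-Lipschitz. Let $Z_q=\sum_jz_q(y_j)$.

We call grid $q$ *safe* at $Y$ if $t_q(Y_\ell)>\eta$ for all $\ell$. In that case, the base-$n$ digits of $Z_q$ count the tokens in each cell. By semi-invariance, there is a function $H_q$ with
$$H_q(x,Z_q)=g_q(x,Y)\quad\text{if $q$ is safe.}\tag{2}$$
Different grids use different digits, and each count lies between $0$ and $n-1$. So for $q\ne q'$ there is also a function $H_{qq'}$ with
$$H_{qq'}(x,Z_q-Z_{q'})=g_q(x,Y)\quad\text{if $q$ and $q'$ are safe.}\tag{3}$$
These equations prescribe the functions at finitely many values of the second argument. We interpolate linearly between those values and extend constantly beyond them. The resulting functions are Lipschitz, bounded by $\|g\|_\infty$, and independent of $\eta$.

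**Flags.** For a Lipschitz *profile* $a:[0,1]\to[0,\infty)$, let
$$A_q=\sum_{\ell=1}^Na(t_q(Y_\ell)),\qquad A_*=\min_qA_q,\qquad \theta_q=\frac{(1-A_q+A_*)_+}{\sum_{q'}(1-A_{q'}+A_*)_+}.$$
The denominator is at least one. Hence the weights $\theta_q$ are Lipschitz functions of the differences $A_q-A_0$, and they add up to one.

**Definition 3.1** (Grid Sumformer). The *grid Sumformer* is given by
$$u(x,Y)=\sum_{q=0}^k\theta_q\,H_q(x,Z_q).$$
It has the form (1) with the $2k+1$ sums $Z_0,\dots,Z_k,\ A_1-A_0,\dots,A_k-A_0$.

## 4 Universal approximation

We now state the main theorems and sketch their proofs. The complete proofs are in Appendices A and B.

### 4.1 Failure probability of Sumformer

For an equivariant function $f$, let
$$\delta_f(d',L,\varepsilon)=\inf_{\mathcal S}\ \mathbb P\big(\|f(X)-\mathcal S(X)\|_\infty>\varepsilon\big).$$
The infimum runs over all Sumformers with latent dimension $d'$ that are $L$-Lipschitz as maps on $Q$.

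**Theorem 4.1** (Sharp failure exponent).

(a) For every continuous equivariant $f$, every $\varepsilon>0$ and every $d'$, there is a constant $C$ such that $\delta_f(d',L,\varepsilon)\le C\,L^{-\lceil d'/2\rceil}$ for all $L\ge1$.

(b) If $d'<N$, there are $\varepsilon_0,c>0$ such that $\delta_{f^\star}(d',L,\varepsilon)\ge c\,L^{-\lceil d'/2\rceil}$ for all $L\ge1$ and $\varepsilon\le\varepsilon_0$.

*Proof sketch.* The grid Sumformer fails only when the input is close to a wall of every grid. This is a neighborhood of a set of codimension $k+1$. Conversely, Theorem 2.4 gives a complex of dimension $\lceil d'/2\rceil$ such that every small translate of it contains an input with a large error. The error persists within distance of order $1/L$, and we integrate over the translates. ∎

The restriction in (b) cannot be dropped. For $d=1$ and $d'=N$, the first $N$ power sums of $Y$ generate all symmetric polynomials in $Y$. Hence $\delta_f=0$ for large $L$.

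### 4.2 Sumformer in Sobolev norms

Let $d'(s,p)$ be the least latent dimension for which Sumformers are dense among the equivariant functions in $W^{s,p}$.

**Theorem 4.2** (Least latent dimension). For $0<s<1$ and $1\le p<\infty$,
$$\min\{2\lceil sp\rceil-1,\ N\}\ \le\ d'(s,p)\ \le\ \lfloor sp\rfloor+\lceil sp\rceil .$$
In particular, if $sp\notin\mathbb N$ and $N\ge2\lfloor sp\rfloor+1$, then
$$d'(s,p)=2\lfloor sp\rfloor+1 .$$
Moreover, if $sp=1$, $p\le2$ and $N\ge2$, then $d'(s,p)=2$.

*Proof sketch.* Let $k=\lfloor sp\rfloor$. With a logarithmic profile, the weights $\theta_q$ change rapidly only near a set of codimension $k+1$. This gives convergence in $W^{s,p}$. If $sp=k$, the output can be switched off near a set of codimension $k$ at an arbitrarily small cost. Away from that set, two grids are safe, so the differences of the codes suffice.

For the lower bound, convergence in $W^{s,p}$ forces uniform convergence on generic complexes of dimension less than $sp$. This conflicts with Theorem 2.4. The last claim holds because a closed curve that factors through the real line encloses no signed area. ∎

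For $p\le2$ and $N\ge3$, the theorem determines $d'(s,p)$ for every $0<s<1$. For $d=1$, power sums also give $d'(s,p)\le n-1$. So in that case $d'(s,p)=\min\{2\lfloor sp\rfloor+1,\,n-1\}$ for all $n$ and all $sp\notin\mathbb N$.

A simple rank argument shows that the independence of $n$ and $d$ ends at $s=1$.

**Proposition 4.3.** If $d'<N$, then Sumformers with latent dimension $d'$ do not approximate $f^\star$ in $W^{1,1}$.

All three results hold for Deep Sets and invariant targets as well. For the upper bounds, apply the construction to all $n$ tokens and omit the argument $x$. For the lower bounds, note that $g^\star$ is invariant.

### 4.3 Transformer and efficient Transformers

We consider networks with three stages: a token-wise ReLU network, one attention head, and a token-wise ReLU network that receives the token and the output of the head. The values of the head lie in $\mathbb R^{d_V}$, and all other widths are unrestricted. We use the three types of head as defined by Alberti et al. (2023). In particular, the Performer head is unnormalized, and the Linformer projections $E,F\in\mathbb R^{k_0\times n}$ may be chosen freely.

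**Theorem 4.4** (One attention layer). Let $0<s<1$, $sp\notin\mathbb N$ and $D=2\lfloor sp\rfloor+1\le(n-2)d$. Let $d_V$ be the least value dimension for which such networks approximate every equivariant function in $W^{s,p}$. Then:

- for Performer with any number of random features, $d_V=D$;
- for Transformer, $D-1\le d_V\le D$;
- for Linformer, $D/k_0-1\le d_V\le D$.

*Proof.* Set the queries and keys to zero, and take all entries of $F$ equal to one. Each head then returns a fixed positive multiple of the sum of its values, as in Alberti et al. (2023).

Interpolation on fine regular triangulations approximates $\phi$ and $\psi$ uniformly on boxes by piecewise linear functions with bounded Lipschitz constants. Every continuous piecewise linear function is a ReLU network (Arora et al., 2018). By Lemma 2.3(b) with $r=p$, the resulting networks converge to the given Sumformer in $W^{s,p}$. Theorem 4.2 now gives $d_V\le D$.

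Conversely, the first output depends only on $x_1$ and a sum $\sum_j\phi_j(x_1,x_j)\in\mathbb R^M$ with continuous $\phi_j$. For Performer, $M=d_V$. For Transformer, the softmax denominator adds one coordinate, so $M=d_V+1$. For Linformer, the $k_0$ logits and the $k_0$ projected values give $M=k_0(d_V+1)$. Proposition B.2(b), with $w=x_1$, $x=x_2$ and $m=n-2$, shows that approximating $f^\star$ requires $M\ge D$. ∎

## 5 Conclusion

Between the latent dimension one of the discontinuous Sumformer and the order $nd$ needed for uniform approximation, expressivity grows in steps of two coordinates. Each step raises the failure exponent by one and extends the admissible range of $sp$ by one. For every fixed fractional Sobolev norm with $s<1$, a number of sums that is independent of the sequence length is enough.

Some cases remain open. For integer $sp$ and $p>2$, our bounds differ by one. For $d\ge2$, we have not determined $d'(s,p)$ when $2\lceil sp\rceil-1>N$. Finally, our results concern the number of sums and the exponent of $L$. The constants depend on $n$, $d$ and the accuracy, and the token-wise networks in our construction are large.

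## A Proofs of the upper bounds

We use the notation of Section 3.

### A.1 Proof of Theorem 4.1(a)

After a uniform approximation, we may assume that $g$ is Lipschitz. Let $k=\lceil d'/2\rceil-1$, so that $2k+1\le d'$. Choose $h$ such that $|g_q-g|\le\varepsilon$, and take the profile $a(t)=(2-t/\eta)_+$.

Suppose that some grid $q_0$ has $t_{q_0}(Y_\ell)\ge2\eta$ for all $\ell$. Then $A_*=0$. Every $q$ with $\theta_q>0$ has $A_q<1$ and is therefore safe. By (2), we get $|u-g|\le\varepsilon$.

Otherwise, each of the $k+1$ grids has a coordinate with $t_q(Y_\ell)<2\eta$. These coordinates are distinct, so this event has probability at most $(2N\eta)^{k+1}$.

Taking a union over the $n$ outputs, the failure probability is at most $n(2N\eta)^{k+1}$. The Sumformer is $C_h/\eta$-Lipschitz. For $L\ge4C_h$, choose $\eta=C_h/L$. Smaller values of $L$ are covered by enlarging the constant. ∎

### A.2 The logarithmic profile

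For the rest of Appendix A, let $a(t)=(\log\max\{t,\eta\})^2$. Put $B_q=\sqrt{A_q}$ and $B_*=\sqrt{A_*}$. Directly from the definitions,
$$B_q<\log(1/\eta)\ \Longrightarrow\ q\text{ is safe},\qquad\quad |\nabla A_q|\le\frac Ch\,B_q\,e^{B_q}\quad\text{a.e.}\tag{4}$$
All codes and flags are $C_h\eta^{-1}\log(1/\eta)$-Lipschitz.

**Lemma A.1.** For all real numbers $b_0,\dots,b_k$,
$$\mathbb P(B_q\ge b_q\text{ for all }q)\le C\,e^{-(b_0+\dots+b_k)},$$
where $C$ does not depend on $h$ or $\eta$.

*Proof.* For each $\ell$, condition on the grid $q$ with $t_q(Y_\ell)<1$. The $B_q$ are then independent. Each is at most the Euclidean norm of a vector $\xi$ of at most $N$ independent standard exponential variables.

If $\xi_1$ is the largest entry, squaring shows that $|\xi|\le\xi_1+\frac12\sum_{i>1}\xi_i$. Since $\mathbb E\,e^{\xi_i/2}=2$, a union bound over the largest entry gives $\mathbb P(|\xi|\ge b)\le N2^{N-1}e^{-b}$. Multiplying these bounds proves the claim. ∎

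### A.3 Latent dimension $2\lfloor sp\rfloor+1$ is sufficient

Let $k=\lfloor sp\rfloor$.

*The case $k=0$.* The function $g_0$ is Lipschitz in $x$ and piecewise constant in $Y$. It has jumps of size $O(h)$ across walls of total area $O(1/h)$. Hence $\|\Delta_vg_0\|_1\le C|v|$. Lemma 2.3(b) with $r=1$ gives $g_0\to g$ in $W^{s,p}$ as $h\to0$.

Now fix $h$. The function $u=H_0(x,Z_0)$ is $C_h/\eta$-Lipschitz, and it equals $g_0$ outside a set of measure at most $N\eta$. So $\|\nabla u\|_1\le C_h$, and the same lemma gives $u\to g_0$ as $\eta\to0$.

*The case $k\ge1$.* Since $s<1$, we can fix an exponent $r$ with
$$sp<r<\min\{p,\,k+1\}.$$
Almost everywhere, $\nabla\theta_q$ involves only the flags with $A_{q'}\le A_*+1$. These satisfy $B_{q'}\le B_*+1$, so (4) gives
$$|\nabla\theta_q|\le Ch^{-1}(1+B_*)e^{B_*}.$$
By Lemma A.1, we have $\mathbb P(B_*\ge b)\le Ce^{-(k+1)b}$. As $r<k+1$, it follows that
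$$\|\nabla\theta_q\|_r\le C/h.\tag{5}$$

The closed set $\Omega=\{B_*\ge\log(1/\eta)-1\}$ has measure at most $C\eta^{k+1}$. Outside $\Omega$, every grid with positive weight is safe by (4). There we have $u=\sum_q\theta_qg_q$, and hence $|u-g|\le Ch$. Since $\sum_q\nabla\theta_q=0$, almost everywhere outside $\Omega$,
$$\nabla u=\sum_q\theta_q\nabla g_q+\sum_q(g_q-g)\nabla\theta_q .$$
The first sum is bounded by the Lipschitz constant of $g$. The second has $L^r$ norm at most $C$, by (5) and $|g_q-g|\le Ch$. On $\Omega$, we use the global Lipschitz bound. Together,
$$\|\nabla u\|_r^r\le C+C_h\,\eta^{k+1-r}\log^r(1/\eta).$$

Choose $\eta(h)\le h$ so that the last term is at most one for all $\eta\le\eta(h)$. For such $\eta$,
$$|u|\le\|g\|_\infty,\qquad \|\nabla u\|_r\le C,\qquad \|u-g\|_p^p\le C(h^p+h^{k+1}).\tag{6}$$
By Lemma 2.3(b), $\|u-g\|_{s,p}\to0$ as $h\to0$, uniformly in $\eta\le\eta(h)$. ∎

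### A.4 Latent dimension $2sp$ is sufficient for integer $sp$

Let $sp=k\ge1$, so that $p>1$. Keep $r$ from A.3. Given $\varepsilon>0$, fix $h$ such that $\|u-g\|_{s,p}<\varepsilon$ for all $\eta\le\eta(h)$. We modify $u$ so that it uses one sum fewer.

*Step 1: a cutoff of small norm.* Let $B'$ be the second smallest of $B_0,\dots,B_k$, and put $\Gamma=(B'^2-B_*^2)^{1/2}$. For an integer $J\ge1$, define
$$\gamma_j=\min\{1,(\Gamma-j)_+\},\qquad \chi=1-\frac1J\sum_{j=1}^J\gamma_j .$$
These are Lipschitz functions of the differences of the flags, and $\chi=0$ for $\Gamma\ge J+1$. We claim that, uniformly in $\eta$,
$$\|1-\chi\|_{s,p}\le C_h\,J^{1/p-1}.\tag{7}$$

If $\gamma_j\ne0$, then $k$ of the $B_q$ exceed $j$. By Lemma A.1, this has probability at most $Ce^{-kj}$.

The gradient of $\gamma_j$ vanishes almost everywhere outside $\{j<\Gamma<j+1\}$. Split this set according to the integer $b\ge j$ with $b\le B'<b+1$. On the part belonging to $b$, (4) gives $|\nabla\gamma_j|\le C_h(b/j)e^b$. Also $B_*\ge B'-\Gamma\ge b-j-1$, so this part has probability at most $Ce^{-kb-(b-j)}$. Since $r<k+1$,
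$$\|\nabla\gamma_j\|_r^r\le C_h\sum_{b\ge j}(b/j)^r\,e^{(r-k)b-(b-j)}\le C_h\,e^{(r-k)j}.$$

We have $0\le\gamma_j\le1$ and $r<p$. The bounds on the gradient and on the support therefore give
$$\|\Delta_v\gamma_j\|_p\le C_h\,|v|^{k/p}\,\sigma(e^j|v|),\qquad \sigma(\tau)=\min\{\tau^{r-k},\tau^{-k}\}^{1/p}.$$
The sum $\sum_j\sigma(e^j\tau)$ is bounded uniformly in $\tau>0$. Hence
$$\Big\|\Delta_v\sum_{j=1}^J\gamma_j\Big\|_p^p\le C_h\,|v|^k\sum_{j=1}^J\sigma(e^j|v|).$$
Integrate against $|v|^{-nd-k}$. As $\int_0^\infty\sigma(\tau)\,d\tau/\tau$ is finite, we get $[\sum_j\gamma_j]_{s,p}^p\le C_hJ$. Moreover, $\sum_j\|\gamma_j\|_p\le C$. This proves (7).

*Step 2: multiplication by the cutoff.* We have
$$\Delta_v\big((1-\chi)u\big)=u(\cdot+v)\,\Delta_v(1-\chi)+(1-\chi)\,\Delta_vu .$$
The first term is controlled by (7). By (6), the $p$-th power of the $L^p$ norm of the second term is at most $C\min\{|v|^r,\|1-\chi\|_p^p\}$. By dominated convergence, we can fix $J$ such that $\|u-\chi u\|_{s,p}<\varepsilon$ for all $\eta\le\eta(h)$.

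*Step 3: decoding from differences.* Let $\beta_q=((J+1)^2+1-A_q+A_*)_+$ and
$$\tilde u=\chi\sum_q\theta_q\,\frac{\sum_{q'\ne q}\beta_{q'}\,H_{qq'}(x,Z_q-Z_{q'})}{\max\{1,\sum_{q'\ne q}\beta_{q'}\}} .$$
This is a bounded Lipschitz function of $x$ and of the $2k$ sums $Z_q-Z_0$ and $A_q-A_0$, where $1\le q\le k$. So $\tilde u$ defines a Sumformer with latent dimension $2k$.

Let $\Omega'=\{B_*\ge\log(1/\eta)-J-2\}$. If $\theta_q>0$ or $\beta_q>0$, then $B_q\le B_*+J+2$. Outside $\Omega'$, all such grids are therefore safe. If $\chi>0$, then the two grids with the smallest flags have $\beta_q\ge1$, so every denominator equals $\sum_{q'\ne q}\beta_{q'}$. By (2) and (3), we conclude that $\tilde u=\chi u$ outside $\Omega'$.

The set $\Omega'$ has measure at most $C_J\eta^{k+1}$. The function $\tilde u-\chi u$ is bounded and $C_{h,J}\,\eta^{-1}\log(1/\eta)$-Lipschitz. As $\eta\to0$, it tends to zero in $L^p$, and its gradient tends to zero in $L^r$. Lemma 2.3(b) gives $\|\tilde u-\chi u\|_{s,p}<\varepsilon$ for small $\eta$. Altogether, $\|\tilde u-g\|_{s,p}<3\varepsilon$. ∎

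Sections A.3 and A.4 together prove the upper bound in Theorem 4.2.

## B Proofs of the lower bounds

It suffices to consider one scalar coordinate of the first output.

### B.1 The van Kampen–Flores obstruction

**Definition B.1.** Let $1\le m\le n-1$. Split the input as $X=(w,x,Y)$ with $w\in\mathcal X^{n-m-1}$, $x\in\mathcal X$ and $Y\in\mathcal X^m$. A continuous function $u:Q\to\mathbb R$ has a *bottleneck of size $M$ on $m$ tokens* if it depends only on $w$, $x$ and $E(w,Y)$, for some continuous map $E$ with values in $\mathbb R^M$.

For Sumformers, this holds with $M=d'$ and $m=n-1$, and $w$ is absent.

**Proposition B.2.** Let $1\le M<md$ and $\kappa=\lceil M/2\rceil$. There are constants $\varepsilon_0,c>0$ such that every $u$ with such a bottleneck satisfies the following.

(a) If $u$ is $L$-Lipschitz with $L\ge1$, then $\mathbb P(|u-g^\star|>\varepsilon_0)\ge cL^{-\kappa}$.

(b) If $\kappa<sp$, then $\|u-g^\star\|_{s,p}\ge c$. Here $c$ may also depend on $s$ and $p$.

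*Proof.* We first construct a test set that does not depend on $u$.

Choose $m$ disjoint open balls in $(0,1)^d$. Since $M+1\le md$, their product contains an affine copy of the complex $K$ from Theorem 2.4. Let $P\subset K\times K$ be the compact set of pairs of points in disjoint faces. Because the balls are disjoint, $Y$ and $Y'$ are different multisets for every $(Y,Y')\in P$.

Fix an interior point $w^0$. As a function of $x$,
$$g^\star(w^0,x,Y)-g^\star(w^0,x,Y')=2\sum_{j=1}^m\big(e^{\langle x,y_j\rangle}-e^{\langle x,y_j'\rangle}\big)+\text{const}.$$
Exponentials with different exponents are linearly independent on every open set, and no $y_j$ or $y'_j$ is zero. So this function does not vanish identically on $(0,1)^d$. By compactness of $P$, there are interior points $b_1,\dots,b_I$ and an $\varepsilon_0>0$ with
$$\max_i\big|g^\star(w^0,b_i,Y)-g^\star(w^0,b_i,Y')\big|\ge5\varepsilon_0\qquad\text{for all }(Y,Y')\in P .$$

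Let $T=\{w^0\}\times\{b_1,\dots,b_I\}\times K$. This is a finite union of $\kappa$-dimensional simplices. Choose a small ball $V$ around $0\in\mathbb R^{nd}$ with $T+V\subset Q$. If $V$ is small enough, the last inequality holds with $4\varepsilon_0$ after both inputs are translated by any $v\in V$.

Now let $\rho=u-g^\star$ and $v=(v_w,v_x,v_Y)\in V$. Apply Theorem 2.4 to the map $Y\mapsto E(w^0+v_w,Y+v_Y)$. We obtain a pair $(Y,Y')\in P$ such that, for every $i$, the function $u$ has equal values at $(w^0,b_i,Y)+v$ and $(w^0,b_i,Y')+v$. Therefore
$$\max_{X\in T}|\rho(X+v)|\ge2\varepsilon_0\qquad\text{for every }v\in V.\tag{8}$$

(a) The function $\rho$ is $CL$-Lipschitz. By (8), for each $v\in V$ the set $\{X\in T:|\rho(X+v)|>\varepsilon_0\}$ has $\kappa$-dimensional volume at least $c'L^{-\kappa}$. We integrate over $v$ and exchange the integrals. This gives
$$c'\,|V|\,L^{-\kappa}\le\operatorname{vol}_\kappa(T)\cdot\mathbb P(|\rho|>\varepsilon_0).$$

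(b) We use the chaining argument from Kolmogorov's continuity theorem. Choose $2^{-i}$-nets $T_i\subset T$ with at most $C2^{i\kappa}$ points. Link each point of $T_{i+1}$ to a point of $T_i$ at distance at most $2^{-i}$. Since $\rho$ is continuous,
$$\max_{X\in T}|\rho(X+v)|\le\max_{X\in T_0}|\rho(X+v)|+\sum_{i\ge0}\ \max_{(X,X')}|\rho(X+v)-\rho(X'+v)|,$$
where the $i$-th maximum runs over the links between $T_{i+1}$ and $T_i$. The norm of this maximum in $L^p(V)$ is at most $C2^{i\kappa/p}\omega_\rho(2^{-i})$. By (8) and Lemma 2.3(a),
$$2\varepsilon_0|V|^{1/p}\le C\|\rho\|_p+C\sum_{i\ge0}2^{i(\kappa/p-s)}[\rho]_{s,p}.$$
The series converges because $\kappa<sp$. ∎

Part (a) proves Theorem 4.1(b). If $d'<\min\{2\lceil sp\rceil-1,N\}$, then $\lceil d'/2\rceil\le\lceil sp\rceil-1<sp$. So part (b) proves the general lower bound in Theorem 4.2.

### B.2 The area obstruction and the rank obstruction

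We return to the splitting $X=(x,Y)$ with $Y\in\mathcal X^{n-1}$. Fix an interior point $Y^0$ whose tokens are distinct. The $N$ functions $x\mapsto\partial_{Y_\ell}g^\star(x,Y^0)$ have the form $2x^{(\alpha)}e^{\langle x,y_j^0\rangle}+\text{const}$, so they are linearly independent on $(0,1)^d$. Hence there are interior points $b_1,\dots,b_N$ for which the matrix
$$\big(\partial_{Y_\ell}\,g^\star(b_i,Y^0)\big)_{i,\ell\le N}\tag{9}$$
is invertible.

*Proof of the last claim in Theorem 4.2.* Let $sp=1$, $p\le2$ and $N\ge2$. We have to exclude $d'=1$.

For Lipschitz functions on the circle, the signed area $\mathcal A(F_1,F_2)=\int F_1\,dF_2$ satisfies
$$|\mathcal A(F_1,F_2)|\le C\,\|F_1\|_{H^{1/2}}\|F_2\|_{H^{1/2}}\le C\,\|F_1\|_{W^{1/p,p}}\|F_2\|_{W^{1/p,p}}.\tag{10}$$
The first inequality follows from Parseval's identity. The second is the Sobolev embedding $W^{1/p,p}(S^1)\subset H^{1/2}(S^1)$ for $1<p\le2$ (Triebel, 1983).

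The first two rows of (9) have a nonzero $2\times2$ minor. Let $Y(\tau)$ be a small circle around $Y^0$ in the corresponding coordinate plane. For a function $F$ on $Q$, put
$$F_i^v(\tau)=F\big((b_i,Y(\tau))+v\big),\qquad i=1,2.$$
By Stokes' theorem, $\mathcal A(g_1^{\star v},g_2^{\star v})\ne0$ for all $v$ in a small ball $V$ around $0$.

Suppose that $u$ has the form (1) with $d'=1$. Then $u_i^v=D_i\circ E$ for Lipschitz functions $D_1,D_2:\mathbb R\to\mathbb R$ and a common Lipschitz function $E:S^1\to\mathbb R$. If the $D_i$ are smooth, then $u_1^v\,du_2^v=d(G\circ E)$ with $G'=D_1D_2'$, so the signed area is zero. The same holds for Lipschitz $D_i$ by mollification, because $\mathcal A$ is continuous under uniform convergence with bounded Lipschitz constants. Thus $\mathcal A(u_1^v,u_2^v)=0$ for every $v\in V$.

For $\rho=u-g^\star$, Fubini's theorem and Lemma 2.3(a) give
$$\int_V\|\rho_i^v\|_{W^{s,p}(S^1)}^p\,dv\le C\|\rho\|_p^p+C\int_0^\infty\omega_\rho(\tau)^p\,\tau^{-1-sp}\,d\tau\le C\|\rho\|_{s,p}^p .$$
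Suppose that a sequence of such functions $u$ converges to $g^\star$ in $W^{s,p}$. Along a subsequence and for almost every $v$, both restrictions then converge in $W^{s,p}(S^1)$. By (10), this forces $\mathcal A(g_1^{\star v},g_2^{\star v})=0$, a contradiction. ∎

*Proof of Proposition 4.3.* For a Lipschitz function $u$, let $R_u(v)$ be the matrix with entries $\partial_{Y_\ell}u((b_i,Y^0)+v)$. It is defined for almost every $v$ in a small ball $V$. By (9), we may choose $V$ so that $R_{g^\star}(v)$ is invertible throughout.

Let $u$ have the form (1), and put $\Phi(Y)=\sum_j\phi(y_j)$. For almost every $v$, the map $\Phi$ is differentiable at $Y^0+v_Y$. Since $\psi$ is Lipschitz, the kernel of this derivative is contained in the kernel of $R_u(v)$. Hence $R_u(v)$ has rank at most $d'<N$.

Convergence to $g^\star$ in $W^{1,1}$ would give $R_u(v)\to R_{g^\star}(v)$ for almost every $v$, along a subsequence. This is impossible, because a limit of singular matrices is singular. ∎
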